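# Discontinuous state-dependent subsmooth sweeping processes of first and second order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a measure differential inclusion in a Hilbert space that covers the first order state-dependent sweeping process and the second order one with outward normal at the velocity. The moving sets are ball-compact and equi-uniformly subsmooth, and may be unbounded. They depend on the constrained variable with a Lipschitz constant $L<1$ and on a second variable in a Lipschitz way. Their retraction in time is controlled by a measure that may have atoms. Under standard assumptions on the perturbations, we obtain a right continuous solution of bounded variation when the atoms do not exceed an explicit positive threshold. For $r$-prox-regular sets the bound $(1-L)r$ suffices, and it is optimal when $0<L<1$. An atom may have any size if, at that time, the sets do not depend on the constrained variable, or if they have nonzero Euler characteristic and are bounded or have bounded complement.

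*2020 Mathematics Subject Classification.* 34A60, 49J52, 47H11.

*Key words.* Sweeping process, subsmooth set, bounded variation, topological degree.

## 1. Introduction

Let $Q$ be a closed convex subset of a real Hilbert space $\mathcal H$ and let $I=[T_0,T]$. We look for a possibly discontinuous trajectory $\Phi=(u,q):I\to\mathcal H^2$ of

$$
(\mathcal{SP})\quad\begin{cases}
-d\Phi\in N\big(C(t,\Phi(t))\times Q;\Phi(t)\big)+G(t,\Phi(t))\times\{f(t,\Phi(t))\},\\
\Phi(t)\in C(t,\Phi(t))\times Q\quad\text{for all }t\in I,\\
\Phi(T_0)=(u_0,q_0),
\end{cases}
$$

where $N$ is the Clarke normal cone. The choice $Q=\{0\}$ gives the state-dependent version of Moreau's sweeping process [18], studied for convex sets by Kunze and Monteiro Marques [16]. The choice $Q=\mathcal H$, $f(t,x,y)=-x$ gives Castaing's second order process [7]. The mixed formulation is due to Nacry, Noel and Thibault [19], after reductions by Noel [21] and Yarou [25].

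The existence results closest to ours fall into two groups.

- *Subsmooth sets moving continuously.* Aissous, Nacry and Nguyen [3, Theorems 3.2 and 4.1] solve $(\mathcal{SP})$ when the sets move in an absolutely continuous way, are uniformly bounded and have a relatively compact union. First order results are in [14, 15, 20, 22], and second order ones in [4]. The papers [4, 15] reach continuous motions of bounded variation, and [20] uses truncated Hausdorff distances.
- *Convex or prox-regular sets that may jump.* We refer to [18, 11, 2] for sets independent of the state, to [23] for a convex state-dependent problem, to [1] for the second order, and to [19] for $(\mathcal{SP})$.

To our knowledge, jumps have not been treated for state-dependent subsmooth sets. Time reparametrization, which handles continuous motions, does not remove them. At a jump from $z=u(t^-)$ one has to find $x$ with

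$$
z-x\in N(D(x);x),\qquad D(x):=C(t,x,q(t)).
$$

For prox-regular sets, Schauder's theorem applies to $x\mapsto\operatorname{proj}_{D(x)}(z)$ as long as $z$ stays in the tube where the projection is continuous [19]. For subsmooth sets, the inclusion $x\in\operatorname{Proj}_{D(x)}(z)$ may have no solution however small the jump is (Example 3.1).

We solve the jump problem by a continuation argument and insert it in an implicit catching-up algorithm. The result, Theorem 4.1, concerns ball-compact, equi-uniformly subsmooth sets that are $L$-Lipschitz in $u$, with $L<1$, and Lipschitz in $q$. It contains both theorems of [3] and extends them as follows.

- The sets may jump, and only their retraction is controlled. Jumps below an explicit positive threshold are always allowed, whatever the topology of the sets.
- The sets may be unbounded, and compactness is required only of the bounded parts of each single value.
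- The mapping $f$ may depend on both variables.

Two further conditions allow jumps of any size. One of them holds automatically for the second order process. Section 5 shows that the threshold is optimal in the prox-regular class, and that the other condition, on the Euler characteristic, cannot be dropped. We do not address uniqueness, or the optimality of the threshold for other moduli of subsmoothness.

Several ingredients are borrowed. The implicit scheme comes from [16, 19], and large jumps are treated separately as in [23]. The reduction to a compact convex set is Darbo's [10]. The role of the Euler characteristic for equilibria on a fixed compact nonconvex set is known from Ben-El-Mechaiekh and Kryszewski [6] and Cornet [9].

Section 2 gathers the preliminaries, and Section 3 solves the jump problem. Section 4 contains the main theorem, Section 5 the counterexamples, and Section 6 the second order process.

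## 2. Notation and preliminaries

We write $B(x,R)$ and $B[x,R]$ for open and closed balls, $\mathbb B:=B[0,1]$, and $\lambda$ for the Lebesgue measure. The distance to a set $S$ is $d_S=d(\cdot,S)$, the set of nearest points is $\operatorname{Proj}_S$, and $\operatorname{haus}$ is the Hausdorff–Pompeiu distance. A set is *ball-compact* if it meets each closed ball in a compact set. In estimates, $\mathcal H^2$ carries the norm $\|x\|+\|y\|$.

The cone $N(S;x)$ is closed and convex, and it is empty when $x\notin S$. It contains the Fréchet normals. In particular, $w-p\in N(S;p)$ for $p\in\operatorname{Proj}_S(w)$.

### 2.1. Subsmooth sets

**Definition 2.1.** A family $\mathcal S$ of nonempty closed sets is *equi-uniformly subsmooth* if there is a continuous, strictly increasing $\varepsilon:[0,\infty[\to[0,\infty[$ with $\varepsilon(0)=0$ such that

$$
\langle v,p'-p\rangle\le\varepsilon(\|p'-p\|)\,\|v\|\,\|p'-p\|\tag{2.1}
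$$

for all $S\in\mathcal S$, $p,p'\in S$ and $v\in N(S;p)$.

This is the usual notion [5, 3], written with a majorant of the best modulus. By (2.1), all normals to such sets are Fréchet normals. The case $\varepsilon(s)=s/(2r)$ is that of $r$-prox-regular sets.

Fix such a family and a constant $L\in[0,1[$. For $R>0$ put

$$
\varphi(R):=\min\Big\{R,\ \inf\big\{d_S(p+Rv):S\in\mathcal S,\ p\in S,\ v\in N(S;p),\ \|v\|=1\big\}\Big\}.
$$

**Definition 2.2.** A real $\delta\ge0$ is *admissible*, with radius $R>0$, if

$$
\varphi>0\ \text{ on }]0,R]\qquad\text{and}\qquad\delta+LR\le\varphi(R).
$$

**Lemma 2.3.** *Put $\kappa:=2/(1-L)$.*

(a) *If $\varepsilon(2R)<1$, then $\varphi(R)\ge R\sqrt{1-\varepsilon(2R)^2}$. In particular, $\varphi(R)/R\to1$ as $R\downarrow0$.*

(b) *There is $\delta_0>0$ such that each $\delta\in\,]0,\delta_0]$ is admissible with radius $\kappa\delta$.*

(c) *If the sets are $r$-prox-regular, each $\delta\le(1-L)r$ is admissible with radius $r$.*

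*Proof.* Let $v$ be a unit normal to $S$ at $p$, let $p'\in S$ and put $s:=\|p'-p\|$. If $s>2R$, then $\|p+Rv-p'\|\ge R$. Otherwise

$$
\|p+Rv-p'\|^2\ge R^2-2R\varepsilon(2R)s+s^2\ge R^2\big(1-\varepsilon(2R)^2\big).
$$

This gives (a). For $R=\kappa\delta$ we have $\delta+LR=(1+L)R/2$, so (b) follows from (a). In case (c), for $R\le r$,

$$
\|p+Rv-p'\|^2\ge R^2-Rs^2/r+s^2\ge R^2,
$$

so $\varphi(R)=R$. ∎

The next closedness property is well known (compare [3, Proposition 2.4]).

**Lemma 2.4.** *Let $S_n,S\in\mathcal S$ with $d_{S_n}(p')\to0$ for every $p'\in S$. If $p_n\to p\in S$ and $v_n\in N(S_n;p_n)$ converges weakly to $v$, then $v\in N(S;p)$.*

*Proof.* Given $p'\in S$, choose $p_n'\in S_n$ with $p_n'\to p'$. Passing to the limit in (2.1) gives

$$
\langle v,p'-p\rangle\le\big(\sup_n\|v_n\|\big)\,\varepsilon(\|p'-p\|)\,\|p'-p\|.
$$

Hence $v$ is a Fréchet normal. ∎

For a bounded set $A$, let $\beta(A)$ be the infimum of the radii $\rho$ such that finitely many balls of radius $\rho$ cover $A$. This number is unchanged by taking the closed convex hull, and it vanishes exactly when $A$ is relatively compact.

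**Lemma 2.5.** *Let $D:\mathcal H\rightrightarrows\mathcal H$ have nonempty ball-compact values and be $L$-Lipschitz for $\operatorname{haus}$. Then $\beta(D(A)\cap A')\le L\beta(A)$ for all bounded sets $A,A'$.*

*Proof.* Suppose that finitely many balls $B[a_i,\rho]$ cover $A$. For a large closed ball $B'$, the sets $(D(a_i)\cap B')+L\rho\mathbb B$ cover $D(A)\cap A'$, and each $D(a_i)\cap B'$ is compact. ∎

### 2.2. Solutions of bounded variation

Let $\mu$ be a finite positive Borel measure on $I$ with $\mu(\{T_0\})=0$. Its atomless part is denoted by $\mu_c$. The following concept is modelled on [11, 19].

**Definition 2.6.** A mapping $\Phi=(u,q)$ is a *solution of $(\mathcal{SP})$*, relative to $\mu$, if the following hold for some finite positive measure $\nu$ with the same null sets as $\mu+\lambda$.

(a) $\Phi(T_0)=(u_0,q_0)$, and $\Phi(t)\in C(t,\Phi(t))\times Q$ for all $t\in I$.

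(b) $q$ is absolutely continuous, and $\dot q(t)+f(t,\Phi(t))\in-N(Q;q(t))$ $\lambda$-a.e.

(c) There are $\xi\in L^1(I,\mathcal H,\nu)$ and $\zeta\in L^1(I,\mathcal H,\lambda)$ with

$$
\xi(t)\in N\big(C(t,\Phi(t));u(t)\big)\quad\nu\text{-a.e.},\qquad\zeta(t)\in G(t,\Phi(t))\quad\lambda\text{-a.e.},
$$

such that

$$
u(t)=u_0-\int_{]T_0,t]}\xi\,d\nu-\int_{T_0}^t\zeta\,d\lambda\qquad\text{for all }t\in I.
$$

Thus $u$ is right continuous with bounded variation, and $\frac{du}{d\nu}+\zeta\frac{d\lambda}{d\nu}\in-N(C(t,\Phi);u)$ $\nu$-a.e. It can jump only at atoms of $\mu$, where

$$
u(t^-)-u(t)\in N\big(C(t,\Phi(t));u(t)\big).\tag{2.2}
$$

If $\mu\ll\lambda$, we recover the absolutely continuous solutions of [3].

We also recall a classical fact. For $\bar f\in L^1([a,b],\mathcal H)$ and $q_a\in Q$, the problem

$$
\dot q+\bar f\in-N(Q;q),\qquad q(a)=q_a\tag{2.3}
$$

has a unique absolutely continuous solution (apply [18] to the set $Q+\int_a^t\bar f$). Two solutions with the same initial value satisfy

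$$
\|\dot q_i\|\le\|\bar f_i\|\ \text{ a.e.},\qquad\|q_1(t)-q_2(t)\|\le\int_a^t\|\bar f_1-\bar f_2\|\,d\lambda.\tag{2.4}
$$

The first estimate comes from $\langle\dot q_i,\dot q_i+\bar f_i\rangle=0$, and the second from the monotonicity of $N(Q;\cdot)$.

### 2.3. Topological degree

A *compact multimapping* is an upper semicontinuous multimapping with nonempty compact convex values and relatively compact range. Let $U\subset\mathcal H$ be bounded and open, and let $F$ be a compact multimapping on $\overline U$ with no fixed point on $\partial U$. We write $\deg(F,U)$ for the degree of $\mathrm{Id}-F$ at $0$ [8, 17]. It extends the Leray–Schauder degree and has the following properties.

**(D1)** If $\deg(F,U)\ne0$, then $F$ has a fixed point in $U$. A constant mapping with value in $U$ has degree $1$.

**(D2)** Let $W$ be bounded and relatively open in $[0,1]\times\mathcal H$, with sections $W_s$. Let $F$ be a compact multimapping on $\overline W$ such that $x\notin F(s,x)$ on the relative boundary $\partial W$. Then $\deg(F(s,\cdot),W_s)$ does not depend on $s$.

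**(D3)** Let $S\subset\mathcal H$ be a closed neighborhood retract, and let $F:\overline U\to S$ be single-valued and compact, with no fixed point on $\partial U$. Put $X:=S\cap U$. Suppose that $F(S\cap\overline U)\subset X$ and that $F|_X$ is homotopic in $X$ to the identity. Then the rational singular homology of $X$ is finite dimensional and $\deg(F,U)=\chi(X)$, the Euler characteristic of $X$.

Property (D3) combines the contraction and normalization properties of the fixed point index for compact mappings of absolute neighborhood retracts [12, 13].

## 3. The jump problem

In this section $\mathcal S$ is an equi-uniformly subsmooth family of ball-compact sets. Given $D:\mathcal H\to\mathcal S$ and $z\in\mathcal H$, we consider the problem

$$
\mathcal J(D,z):\qquad\text{find }x\in D(x)\text{ such that }z-x\in N(D(x);x).
$$

Its solutions cannot in general be found among nearest points.

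**Example 3.1.** Let $0<L<1$ and $\delta>0$. In $\mathbb R^2$, put

$$
S:=\{(s,|s|^{3/2}):s\in\mathbb R\},\qquad D(x):=S+(Lx_1,0),\qquad z:=(0,\delta).
$$

The set $S$ is uniformly subsmooth, being the graph of a function with uniformly continuous derivative. The point $x=0$ solves $\mathcal J(D,z)$.

Suppose that $x\in\operatorname{Proj}_{D(x)}(z)$. Then $(s,|s|^{3/2})$, with $s=(1-L)x_1$, is a nearest point of $S$ to $(-Lx_1,\delta)$. If $x_1\ne0$, the point $(-s,|s|^{3/2})$ is strictly closer. If $x_1=0$, then $s=0$, whereas $\sigma^2+(\delta-|\sigma|^{3/2})^2<\delta^2$ for small $\sigma\neq0$. So no such $x$ exists.

### 3.1. Approximate projections

Fix $\eta>0$ with $\varepsilon(6\eta)\le1/24$ and put $\omega(d):=7\varepsilon(2d)$. Then $\omega\le1/2$ on $[0,3\eta]$. For $S\in\mathcal S$, $w\in\mathcal H$ and $d:=d_S(w)$, define the closed convex sets

$$
\Pi_S(w):=\overline{\operatorname{co}}\operatorname{Proj}_S(w),\qquad
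E_S(w):=\bigcap_{p\in\operatorname{Proj}_S(w)}B[p,\omega(d)d].
$$

For $p,p'\in\operatorname{Proj}_S(w)$ we have $\|p-p'\|^2=2\langle w-p,p'-p\rangle$. Hence (2.1) gives

$$
\|p-p'\|\le2\varepsilon(2d)d,\qquad\text{and so}\qquad\Pi_S(w)\subset E_S(w).\tag{3.1}
$$

**Lemma 3.2.** *Each $S\in\mathcal S$ admits a continuous retraction $\pi_S:\{d_S<3\eta\}\to S$ with $\pi_S(w)\in E_S(w)$.*

*Proof.* Let $w_0\notin S$ and $p_0\in\operatorname{Proj}_S(w_0)$. By ball-compactness, $\operatorname{Proj}_S$ is upper semicontinuous. So, by (3.1), for all $w$ near $w_0$ the point $p_0$ is within distance $3\varepsilon(2d_S(w))d_S(w)$ of every point of $\operatorname{Proj}_S(w)$. This condition on $p_0$ is convex. A partition of unity therefore gives a continuous $\Lambda:\mathcal H\setminus S\to\mathcal H$ with

$$
\|\Lambda(w)-p\|\le3\varepsilon(2d)d\qquad\text{for }p\in\operatorname{Proj}_S(w),\ d=d_S(w).
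$$

Extended by the identity on $S$, the mapping $\Lambda$ is continuous on $\mathcal H$.

For $d<3\eta$ we have

$$
d_S(\Lambda(w))\le3\varepsilon(2d)d\le d/8,\qquad\|\Lambda(w)-w\|\le9d/8.
$$

The iterates $\Lambda^j$ thus converge uniformly on $\{d_S<3\eta\}$ to a continuous retraction $\pi_S$ onto $S$. Moreover

$$
\|\pi_S(w)-\Lambda(w)\|\le\tfrac98\cdot\tfrac87\cdot3\varepsilon(2d)d\le4\varepsilon(2d)d,
$$

which gives $\pi_S(w)\in E_S(w)$. ∎

**Lemma 3.3.** *Let $S\in\mathcal S$, $h>0$, $\|x-z\|\le\rho$ and $w:=x+h(z-x)$. Assume that $d_S(w)<3\eta$ and $x\in E_S(w)$. Then $d_S(w)\le2h\rho$. For each $p\in\operatorname{Proj}_S(w)$, the vector $v:=(w-p)/h\in N(S;p)$ satisfies*

$$
\|x-p\|\le h\rho,\qquad\|v-(z-x)\|\le2\rho\,\omega(2h\rho).
$$

*Proof.* With $d:=d_S(w)$ we have $\|x-p\|\le\omega(d)d\le d/2$. Hence $d\le\|w-x\|+\|x-p\|\le h\rho+d/2$, that is, $d\le2h\rho$. It remains to note that $v-(z-x)=(x-p)/h$. ∎

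### 3.2. An index

A family $(D_s,z_s,R_s)_{s\in[0,1]}$ is called a *regular path* if:

- $s\mapsto(z_s,R_s)\in\mathcal H\times\,]0,\infty[$ is continuous, and $(s,x)\mapsto D_s(x)\in\mathcal S$ is continuous for $\operatorname{haus}$;
- the bounded parts of $\bigcup_{s,x}D_s(x)$ are relatively compact;
- for no $s$ does $\mathcal J(D_s,z_s)$ have a solution with $\|x-z_s\|=R_s$.

For such a path and $h\in\,]0,1]$, put

$$
W:=\{(s,x):d(x,D_s(x))<\eta,\ \|x-z_s\|<R_s\},\qquad
F_h(s,x):=\Pi_{D_s(x)}\big(x+h(z_s-x)\big).
$$

For $(s,x)\in\overline W$, the nearest points involved lie in a fixed compact set and depend on $(h,s,x)$ with closed graph. So $F_h$ is a compact multimapping on $\overline W$, jointly in $(h,s,x)$.

**Lemma 3.4.** *For a regular path, there is $h_0>0$ such that*

$$
x\notin E_{D_s(x)}\big(x+h(z_s-x)\big)\qquad\text{for all }(s,x)\in\partial W,\ 0<h\le h_0.\tag{3.2}
$$

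*The integer $i(D_s,z_s,R_s):=\deg(F_h(s,\cdot),W_s)$ depends neither on $h\in\,]0,h_0]$ nor on $s$. If it is nonzero, then $\mathcal J(D_s,z_s)$ has a solution in $B(z_s,R_s)$.*

*Proof.* Let $h_n\downarrow0$, and let $(s_n,x_n)\in\overline W$ satisfy $x_n\in E_{S_n}(w_n)$, where

$$
S_n:=D_{s_n}(x_n),\qquad w_n:=x_n+h_n(z_{s_n}-x_n).
$$

For large $n$ we have $d_{S_n}(w_n)<3\eta$. Lemma 3.3 gives $p_n\in S_n$ and $v_n\in N(S_n;p_n)$ with

$$
x_n-p_n\to0,\qquad v_n-(z_{s_n}-x_n)\to0.
$$

The sequence $(p_n)$ is relatively compact, so along a subsequence $(s_n,x_n)\to(s,x)$, and $x\in D_s(x)$. By Lemma 2.4, $x$ solves $\mathcal J(D_s,z_s)$.

Suppose that all the points $(s_n,x_n)$ lie on $\partial W$. Since $d_{S_n}(x_n)\to0$, we must have $\|x_n-z_{s_n}\|=R_{s_n}$ for large $n$. Then $\|x-z_s\|=R_s$, which contradicts regularity. This proves (3.2).

The invariance follows from (3.1), (3.2) and (D2). If the degree is nonzero, apply the first paragraph to fixed points of $F_{h_n}(s,\cdot)$. We obtain a solution in $B[z_s,R_s]$, and by regularity it lies in the open ball. ∎

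We now compute the index when $D$ is a constant set.

**Lemma 3.5.** *Let $S\in\mathcal S$, $z\in\mathcal H$ and $R>0$. Assume that $z-x\notin N(S;x)$ whenever $\|x-z\|=R$.*

(a) *The set $S\cap B(z,R)$ has finite dimensional rational homology, and $i(S,z,R)=\chi(S\cap B(z,R))$.*

(b) *If $z\in S$ and $R\le\eta$, then $i(S,z,R)=1$.*

*Proof.* Put $U:=\{d_S<\eta\}\cap B(z,R)$.

(a) For small $h\ge0$, the mapping $\psi_h(x):=\pi_S(x+h(z-x))$ is defined and compact on $\overline U$. The linear homotopy between $F_h$ and $\psi_h$ takes its values in the convex set $E_S(x+h(z-x))$. By (3.2), $i(S,z,R)=\deg(\psi_h,U)$ for small $h>0$.

We claim that

$$
\psi_h(S\cap B[z,R])\subset B(z,R)\qquad\text{for all small }h>0.\tag{3.3}
$$

Otherwise there are $h_n\downarrow0$ and $x_n\in S\cap B[z,R]$ with $\|\psi_{h_n}(x_n)-z\|\ge R$. Put $w_n:=x_n+h_n(z-x_n)$, so that $d_S(w_n)\le h_nR$. Choose $p_n\in\operatorname{Proj}_S(w_n)$ and put $v_n:=(w_n-p_n)/h_n$. Then

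$$
v_n\in N(S;p_n),\qquad\|v_n\|\le R,\qquad\|\psi_{h_n}(x_n)-p_n\|=o(h_n).
$$

Since $p_n-z=(1-h_n)(x_n-z)-h_nv_n$, we get

$$
R^2-o(h_n)\le\|p_n-z\|^2\le R^2-2h_nR^2+2h_n\langle v_n,z-x_n\rangle+O(h_n^2).
$$

Hence $\liminf\langle v_n,z-x_n\rangle\ge R^2$. Both vectors have norm at most $R$, so $v_n-(z-x_n)\to0$ and $\|z-x_n\|\to R$. Along a subsequence, $x_n$ and $p_n$ converge to some $x\in S$. Lemma 2.4 gives $z-x\in N(S;x)$ with $\|x-z\|=R$, a contradiction.

By (3.3), $(\psi_{\tau h})_{\tau\in[0,1]}$ is a homotopy in $S\cap B(z,R)$ from the identity to $\psi_h$. Now (D3) gives (a).

(b) Here $U=B(z,R)$ and $F_1\equiv\{z\}$. By (D1) and (D2), it suffices to show that no $F_h$ with $0<h\le1$ has a fixed point on $\partial U$. Suppose that $\|x-z\|=R$ and $x\in\Pi_S(w)$, where $w=x+h(z-x)$.

We have $d:=d_S(w)\le(1-h)R$, so each $p\in\operatorname{Proj}_S(w)$ satisfies $\|p-z\|\le2(1-h)R$. The same bound holds for $x$, which forces $h\le1/2$. By (2.1),

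$$
\langle w-p,z-w\rangle=\langle w-p,z-p\rangle-d^2\le2R\,\varepsilon(2R)\,d.
$$

The left side is affine in $p$, so the bound also holds with $x$ in place of $p$. Since $d\le2hR$ by Lemma 3.3, we obtain $h(1-h)R^2\le4hR^2\varepsilon(2R)$. Thus $1/2\le1-h\le1/6$, which is absurd. ∎

### 3.3. Solvability

**Proposition 3.6.** *Let $D:\mathcal H\to\mathcal S$ be $L$-Lipschitz for $\operatorname{haus}$, with $L<1$. Let $z\in\mathcal H$ and $R>0$ satisfy*

$$
z-x\notin N\big(D(z+s(x-z));x\big)\qquad\text{whenever }\|x-z\|=R,\ s\in[0,1].\tag{3.4}
$$

*If $\chi(D(z)\cap B(z,R))\ne0$, then $\mathcal J(D,z)$ has a solution in $B(z,R)$.*

*Proof.* Put

$$
K_0:=B[z,R],\qquad K_{j+1}:=\overline{\operatorname{co}}\big(\{z\}\cup(D(K_j)\cap K_0)\big).
$$

These sets decrease, and $\beta(K_{j+1})\le L\beta(K_j)$ by Lemma 2.5. So $K:=\bigcap_jK_j$ is compact and convex, contains $z$, and satisfies $D(K)\cap K_0\subset K$.

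Define $D_s(x):=D\big(z+s(\operatorname{proj}_K(x)-z)\big)$. These sets lie in $D(K)$, whose bounded parts are relatively compact by Lemma 2.5. Any solution $x\in K_0$ of $\mathcal J(D_s,z)$ belongs to $D(K)\cap K_0\subset K$, so $\operatorname{proj}_K(x)=x$. By (3.4), the path $(D_s,z,R)$ is therefore regular. Lemmas 3.4 and 3.5(a) give

$$
i(D_1,z,R)=i(D(z),z,R)=\chi(D(z)\cap B(z,R))\ne0.
$$

Hence $\mathcal J(D_1,z)$ has a solution in $B(z,R)$. It lies in $K$, so it solves $\mathcal J(D,z)$. ∎

If $S\in\mathcal S$ is bounded or has bounded complement, Lemma 3.5(a) applies for large $R$, and $S\cap B(z,R)$ is homotopy equivalent to $S$. So $\chi(S)$ is well defined for such sets.

**Proposition 3.7.** *Let $D:\mathcal H\to\mathcal S$ be $L$-Lipschitz for $\operatorname{haus}$, with $L<1$, and let $z\in\mathcal H$. The problem $\mathcal J(D,z)$ has a solution $x$ in each of the following cases.*

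(a) *$d(z,D(z))\le\delta$, where $\delta$ is admissible with radius $R$. One can then take $\|x-z\|\le R$.*

(b) *$D(z)$ is bounded or has bounded complement, and $\chi(D(z))\ne0$.*

(c) *$D$ is constant.*

*Proof.* Put $S:=D(z)$ and choose $p\in\operatorname{Proj}_S(z)$. In case (c), $x=p$ is a solution.

(a) We use the following consequence of the definition of $\varphi$:

$$
S'\in\mathcal S,\ \ z'-x\in N(S';x),\ \ z'\ne x\quad\Longrightarrow\quad d_{S'}(z')\ge\varphi(\|z'-x\|).\tag{3.5}
$$

Assume first that $d_S(z)<\delta$. For $\|x'-z\|\le R$ we have $d(z,D(x'))<\delta+LR\le\varphi(R)$. So (3.5) gives (3.4).

Keep $S$ fixed and move the center from $z$ to $p$ along the segment. Its distance to $S$ remains below $\varphi(R)$, so this path is regular by (3.5). Next decrease the radius from $R$ to $\min\{R,\eta\}$. This path is regular too, because $p\in S$ and $\varphi>0$ on $]0,R]$. By Lemmas 3.4 and 3.5,

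$$
\chi(S\cap B(z,R))=i(S,z,R)=i(S,p,\min\{R,\eta\})=1,
$$

and Proposition 3.6 applies.

Assume now that $d_S(z)=\delta$. If $\delta=0$, take $x=z$. Otherwise put $z_j:=z+(p-z)/j$, so that

$$
d(z_j,D(z_j))\le(1-1/j)\delta+L\delta/j<\delta.
$$

By the first case, $\mathcal J(D,z_j)$ has a solution $x_j\in B(z_j,R)$. The bounded set $A:=\{x_j:j\ge1\}$ lies in $D(A)$, so $\beta(A)\le L\beta(A)$ and $A$ is relatively compact. By Lemma 2.4, any cluster point of $(x_j)$ is a solution in $B[z,R]$.

(b) By Proposition 3.6, it suffices to check (3.4) for large $R$. If $S\subset B[z,\rho]$, then $D(x')\subset B[z,\rho+LR]$ for $\|x'-z\|\le R$. These sets miss the sphere $\|x-z\|=R$ when $R$ is large.

Suppose that $S$ has bounded complement, and put

$$
e(x'):=\inf\{\rho\ge0:\mathcal H\setminus D(x')\subset B[z,\rho]\}.
$$

Choose $L_1\in\,]L,1[$ and, by Lemma 2.3(a), $R_1>0$ with $\varphi(R_1)>LR_1/L_1$. Let $\|x'-x''\|\le R_1/L_1$ and $w\notin D(x'')$.

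If $d(w,D(x''))\ge R_1$, put $w':=w$. Otherwise let $w'$ be the point at distance $R_1$ from a nearest point of $D(x'')$ to $w$, on the ray from that point through $w$. In both cases

$$
\|w'-w\|\le R_1,\qquad d(w',D(x''))\ge\varphi(R_1)>\operatorname{haus}(D(x'),D(x'')).
$$

Hence $w'\notin D(x')$, which shows that $e(x'')\le e(x')+R_1$. Subdividing the segment $[z,x']$, we obtain

$$
e(x')\le e(z)+R_1+L_1\|x'-z\|.
$$

For large $R$ and $\|x'-z\|\le R$, the sphere $\|x-z\|=R$ thus lies in the interior of $D(x')$. The normal cone there is $\{0\}$, so (3.4) holds. ∎

## 4. Mixed state-dependent sweeping process in the discontinuous setting

We can now state the main result.

**Theorem 4.1.** *Let $Q\subset\mathcal H$ be closed and convex. Let $C,G:I\times\mathcal H\times Q\rightrightarrows\mathcal H$ and $f:I\times\mathcal H\times Q\to\mathcal H$, and let $q_0\in Q$ and $u_0\in C(T_0,u_0,q_0)$. Let $\mu$ be a finite positive Borel measure on $I$ with $\mu(\{T_0\})=0$, and let $\alpha\in L^1(I)$ be nonnegative. Assume that:*

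(i) *the values of $C$ are nonempty and ball-compact, and form an equi-uniformly subsmooth family $\mathcal S$;*

(ii) *there are $L\in[0,1[$ and $L'\ge0$ such that, for all values of the variables,*

$$
\operatorname{haus}\big(C(t,x,y),C(t,x',y')\big)\le L\|x-x'\|+L'\|y-y'\|;
$$

(iii) *for all $s\le t$, all $(x,y)$ and all $p\in C(s,x,y)$,*

$$
d\big(p,C(t,x,y)\big)\le\mu(]s,t])+\|p\|\,\mu_c(]s,t]);
$$

(iv) *$f(\cdot,x,y)$ is Bochner measurable, $\|f(t,x,y)\|\le\alpha(t)(1+\|x\|+\|y\|)$, and for each $\rho>0$ there is $l_\rho\in L^1(I)$ such that $f(t,\cdot,\cdot)$ is $l_\rho(t)$-Lipschitz on $\{\|x\|+\|y\|\le\rho\}$;*

(v) *$G$ has nonempty closed convex values, the function $(x,y)\mapsto\sup_{v\in G(t,x,y)}\langle e,v\rangle$ is upper semicontinuous for all $t$ and $e$, and $g(t,x,y):=\operatorname{proj}_{G(t,x,y)}(0)$ is Bochner measurable in $t$ with $\|g(t,x,y)\|\le\alpha(t)(1+\|x\|+\|y\|)$;*

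(vi) *each atom $t$ of $\mu$ satisfies at least one of the following conditions:*

- (A1) *$\mu(\{t\})$ is admissible for $\mathcal S$ and $L$;*
- (A2) *each set $C(t,x,y)$ is bounded or has bounded complement, and has nonzero Euler characteristic;*
- (A3) *$C(t,x,y)$ does not depend on $x$.*

*Then $(\mathcal{SP})$ has a solution $\Phi$. With $\nu:=\mu+(1+\alpha)\lambda$, there is a constant $c$ such that $\|\Phi(t)-\Phi(s)\|\le c\,\nu(]s,t])$ for all $s\le t$.*

By Lemma 2.3, (A1) holds whenever $\mu(\{t\})\le\delta_0$, so (vi) concerns only finitely many times. For $r$-prox-regular values, (A1) holds whenever $\mu(\{t\})\le(1-L)r$.

*Proof.* Let $\kappa$ and $\delta_0$ be as in Lemma 2.3. Put $m:=\mu_c+\alpha\lambda$, an atomless measure with $m\le\nu$.

Cut $I$ at the finitely many atoms of mass greater than $\delta_0/2$. It suffices to construct a solution on each of the resulting intervals $[a,b]$, from arbitrary data $q_a\in Q$ and $u_a\in C(a,u_a,q_a)$. These solutions can then be concatenated. Note that $\mu(\{t\})\le\delta_0/2$ for $a<t<b$.

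**Step 1. The implicit scheme.**

Choose an increasing sequence of finite sets $P_n\subset[a,b[$ containing $a$, whose union is dense in $[a,b[$ and contains all atoms of $\mu$ in $]a,b[$. Let $\gamma_n$ be the largest $\nu$-measure of a connected component of $]a,b[\,\setminus P_n$. Then $\gamma_n\to0$. Indeed, the lengths of these components tend uniformly to $0$, and the total mass of the atoms in $]a,b[\,\setminus P_n$ tends to $0$.

Put

$$
c_1:=3+L',\qquad c_2:=\kappa c_1+2,\qquad M:=\big(1+\|u_a\|+\|q_a\|+\kappa\mu(I)\big)e^{c_2m(I)}.
$$

We consider only those $n$ for which $(1+c_1M)\gamma_n\le\delta_0/2$. Write $P_n=\{a=t_0<\dots<t_N\}$ and $b_n:=t_N$. Let $\mu_k,m_k,\nu_k$ be the measures of $]t_k,t_{k+1}]$ for $\mu,m,\nu$. Then $\mu_k\le\delta_0/2+\gamma_n$ and $m_k\le\gamma_n$.

Starting from $(x_0,y_0):=(u_a,q_a)$, we construct $y_k\in Q$ and $x_k\in C(t_k,x_k,y_k)$ such that $M_k:=1+\|x_k\|+\|y_k\|$ satisfies

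$$
M_k\le\big(M_0+\kappa\mu(]a,t_k])\big)\,e^{c_2m(]a,t_k])}\le M.\tag{4.1}
$$

Given $(x_k,y_k)$, let $y_{k+1}$ be the value at $t_{k+1}$ of the solution of (2.3) that starts from $y_k$ at time $t_k$, with $\bar f=f(\cdot,x_k,y_k)$. Put

$$
w_k:=x_k-\int_{t_k}^{t_{k+1}}g(s,x_k,y_k)\,ds,\qquad D_k(x):=C(t_{k+1},x,y_{k+1}).
$$

By (iv), (v) and (2.4), both $\|w_k-x_k\|$ and $\|y_{k+1}-y_k\|$ are at most $M_km_k$. So (ii) and (iii) give

$$
\begin{aligned}
d_k:=d(w_k,D_k(w_k))&\le(1+L)\|w_k-x_k\|+L'\|y_{k+1}-y_k\|+\mu_k+M_km_k\\
&\le\mu_k+c_1M_km_k\le\delta_0.
\end{aligned}
$$

By Lemma 2.3(b) and Proposition 3.7(a), there is $x_{k+1}\in D_k(x_{k+1})$ with

$$
w_k-x_{k+1}\in N\big(D_k(x_{k+1});x_{k+1}\big),\qquad\|w_k-x_{k+1}\|\le\kappa d_k.\tag{4.2}
$$

(If $d_k=0$, take $x_{k+1}=w_k$.) It follows that $M_{k+1}\le(1+c_2m_k)M_k+\kappa\mu_k$, which gives (4.1) at rank $k+1$.

**Step 2. Approximate trajectories.**

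For $t\in\,]t_k,t_{k+1}]$ put

$$
\xi_n(t):=\frac{w_k-x_{k+1}}{\nu_k},\qquad\zeta_n(t):=g(t,x_k,y_k),\qquad f_n(t):=f(t,x_k,y_k),
$$

and let these mappings vanish on $]b_n,b[$. Let $q_n$ solve (2.3) with $\bar f=f_n$, and define on $[a,b[$

$$
u_n(t):=u_a-\int_{]a,t]}\xi_n\,d\nu-\int_a^t\zeta_n\,d\lambda,\qquad\Phi_n:=(u_n,q_n).
$$

Then $\Phi_n(t_k)=(x_k,y_k)$. With $c_3:=\kappa(1+c_1M)$, we have

$$
\|\xi_n\|\le c_3,\qquad\|\zeta_n\|\le M\alpha,\qquad\|\dot q_n\|\le M\alpha.\tag{4.3}
$$

Consequently

$$
\|\Phi_n(t)-\Phi_n(s)\|\le(c_3+2M)\,\nu(]s,t])\qquad(a\le s\le t<b).\tag{4.4}
$$

For $t\in[a,b[$ and $n$ so large that $b_n\ge t$, put

$$
\tau_n(t):=\max\{\tau\in P_n:\tau\le t\},\qquad\theta_n(t):=\min\{\tau\in P_n:\tau\ge t\}.
$$

We have

$$
\nu(]\tau_n(t),t])\to0,\qquad\nu(]t,\theta_n(t)])\to0.\tag{4.5}
$$

For the first limit, either $t\in P_n$ for large $n$, or $t$ is not an atom and the measure is at most $\gamma_n$. For the second, the intervals decrease to the empty set.

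**Step 3. Strong convergence.**

By (4.3), along a subsequence, $\xi_n$ converges weakly in $L^2(\nu)$, while $\zeta_n/(1+\alpha)$ and $\dot q_n/(1+\alpha)$ converge weakly in $L^2((1+\alpha)\lambda)$. Denote the first two limits by $\xi$ and $\zeta/(1+\alpha)$. Then $\Phi_n(t)$ converges weakly, for every $t\in[a,b[$, to $\Phi(t)=(u(t),q(t))$. Here $q$ is absolutely continuous with values in $Q$, and

$$
u(t)=u_a-\int_{]a,t]}\xi\,d\nu-\int_a^t\zeta\,d\lambda.\tag{4.6}
$$

The limits satisfy the bounds (4.3) and (4.4). Consider the bounded measurable functions

$$
A(t):=\limsup_n\|u_n(t)-u(t)\|,\qquad B(t):=\limsup_n\|q_n(t)-q(t)\|.
$$

We shall use twice the elementary identity

$$
\|v_n-e\|^2=\|v_n-v\|^2+\|v-e\|^2+o(1)\qquad\text{if }v_n\rightharpoonup v,\ e\in\mathcal H.\tag{4.7}
$$

Fix $t$. We have $u_n(\tau_n(t))\in C\big(\tau_n(t),\Phi_n(\tau_n(t))\big)$. By (ii), (iii), (4.4) and (4.5),

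$$
d\big(u_n(t),C(t,\Phi(t))\big)\le L\|u_n(t)-u(t)\|+L'\|q_n(t)-q(t)\|+o(1).
$$

Choose $p_n\in\operatorname{Proj}_{C(t,\Phi(t))}(u_n(t))$. The set $C(t,\Phi(t))$ is ball-compact. So there is a subsequence, depending on $t$, along which $\|u_n(t)-u(t)\|\to A(t)$ and $p_n\to p\in C(t,\Phi(t))$. By (4.7),

$$
\sqrt{A(t)^2+\|u(t)-p\|^2}\le LA(t)+L'B(t).\tag{4.8}
$$

In particular, $A\le L'B/(1-L)$.

Next let $\tilde q$ solve (2.3) with $\bar f=f(\cdot,\Phi(\cdot))$. Put $l:=l_\rho$, where $\rho$ bounds $\Phi$ and all $\Phi_n$. For almost every $s\le b_n$ we have $f_n(s)=f\big(s,\Phi_n(\tau_n(s))\big)$. From (4.7), (2.4), (4.4), (4.5) and Fatou's lemma, we get

$$
B(t)\le\limsup_n\|q_n(t)-\tilde q(t)\|\le\int_a^tl(s)\big(A(s)+B(s)\big)\,ds.\tag{4.9}
$$

Combining (4.8) and (4.9) with Gronwall's lemma gives $A=B=0$. Hence $\Phi_n(t)\to\Phi(t)$ strongly for every $t\in[a,b[$. Moreover, (4.8) gives $u(t)=p\in C(t,\Phi(t))$, and (4.9) gives $q=\tilde q$. Properties (a) and (b) of Definition 2.6 thus hold on $[a,b[$.

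**Step 4. The inclusions for $\xi$ and $\zeta$.**

Fix $t\in\,]a,b[$ and put

$$
S:=C(t,\Phi(t)),\qquad S_n:=C\big(\theta_n(t),\Phi_n(\theta_n(t))\big).
$$

By (4.2), $\xi_n(t)\in N\big(S_n;u_n(\theta_n(t))\big)$ for large $n$. By (4.4) and (4.5), $\Phi_n(\theta_n(t))\to\Phi(t)$. Assumptions (ii) and (iii) then give $d_{S_n}(p)\to0$ for every $p\in S$. By Lemma 2.4, every weak cluster point of the bounded sequence $(\xi_n(t))$ lies in $N(S;u(t))$.

By Mazur's lemma, $\xi(t)\in\bigcap_n\overline{\operatorname{co}}\{\xi_j(t):j\ge n\}$ for $\nu$-almost every $t$. For such $t$ and every $e\in\mathcal H$,

$$
\langle e,\xi(t)\rangle\le\limsup_n\langle e,\xi_n(t)\rangle\le\sup_{v\in N(S;u(t))}\langle e,v\rangle.
$$

The cone is closed and convex, so $\xi(t)\in N(S;u(t))$.

For $\lambda$-almost every $t$ and all large $n$, we have $\zeta_n(t)\in G\big(t,\Phi_n(\tau_n(t))\big)$, and $\Phi_n(\tau_n(t))\to\Phi(t)$. Mazur's lemma and the upper semicontinuity in (v) give, for $\lambda$-almost every $t$,

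$$
\langle e,\zeta(t)\rangle\le\sup_{v\in G(t,\Phi(t))}\langle e,v\rangle\qquad\text{for all }e\in\mathcal H.
$$

Hence $\zeta(t)\in G(t,\Phi(t))$.

**Step 5. The jump at $b$.**

By (4.4), $\Phi$ has a left limit $(z,y)\in\mathcal H\times Q$ at $b$. Put $D(x):=C(b,x,y)$. For $s<b$, the inclusion $u(s)\in C(s,\Phi(s))$ gives

$$
d(z,D(z))\le(1+L)\|z-u(s)\|+L'\|y-q(s)\|+\mu(]s,b])+\|u(s)\|\,\mu_c(]s,b]).
$$

Letting $s\uparrow b$, we obtain $d(z,D(z))\le\mu(\{b\})$.

If $\mu(\{b\})=0$, put $\Phi(b):=(z,y)$. Otherwise (vi) and Proposition 3.7 provide a solution $x$ of $\mathcal J(D,z)$, and we put

$$
\Phi(b):=(x,y),\qquad\xi(b):=\frac{z-x}{\nu(\{b\})}.
$$

In both cases (4.6) holds at $t=b$, and $\Phi$ is a solution on $[a,b]$. Since $\xi$ is bounded and $\|\zeta\|,\|\dot q\|\le M\alpha$, the estimate in the statement follows. ∎

**Remark 4.2.** Theorem 4.1 contains the two existence theorems of [3].

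Under the hypotheses of [3, Theorem 3.2], let $\rho,\beta,K$ be the constants of that statement, and put $\kappa_0:=\|q_0\|+2\beta(1+\rho)(T-T_0)$. Compose the data with the projections onto $\rho\mathbb B$ in $x$ and onto $Q\cap\kappa_0\mathbb B$ in $y$. Theorem 4.1 applies with $\mu=K\lambda$ and a constant $\alpha$, and yields a Lipschitz solution. This solution satisfies $\|u\|\le\rho$ and, by (2.4), $\|q\|\le\kappa_0$. It therefore solves the original problem.

For [3, Theorem 4.1], project only in $x$ and take $\mu=|\dot v|\lambda$, where $v$ is the absolutely continuous function that controls the motion.

The hypotheses of [3] are weakened even when there is no jump. For instance, in infinite dimension, let $S$ be compact and uniformly subsmooth and let $0<L<1$. The multimapping $C(t,x,y)=S+Lx+L'y$ satisfies (i)–(iii), although it does not map balls into compact sets.

The choice $Q=\{0\}$, $f=0$ gives the first order result.

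**Corollary 4.3.** *Let $C,G:I\times\mathcal H\rightrightarrows\mathcal H$ satisfy (i)–(iii), (v) and (vi), with the variable $y$ omitted, and let $u_0\in C(T_0,u_0)$. Then the problem*

$$
-du\in N\big(C(t,u(t));u(t)\big)+G(t,u(t)),\qquad u(t)\in C(t,u(t)),\qquad u(T_0)=u_0
$$

*has a right continuous solution of bounded variation.*

## 5. Optimality of the conditions on the jumps

Our counterexamples are translates of one uniformly subsmooth set $S\subset\mathbb R^d$. Let $c:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz, with $L<1$, and let $e$ satisfy $-c(0)-e\in S$. On $I=[0,1]$ put

$$
C(t,x):=\begin{cases}S+c(x)+e&\text{if }t<1,\\ S+c(x)&\text{if }t=1.\end{cases}\tag{5.1}
$$

Take $G\equiv\{0\}$ and $u_0=0$, and let $\mu$ be the point mass of weight $\|e\|$ at $1$. All hypotheses of Corollary 4.3 hold, except possibly (vi). The estimate (iii) even holds for the Hausdorff distance.

**Lemma 5.1.** *If this problem has a solution $u$ in the sense of Definition 2.6, then $x:=u(1)$ satisfies*

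$$
-x\in N(S;x-c(x)).\tag{5.2}
$$

*Proof.* On $[0,1[$, the mapping $u$ is absolutely continuous, and so is the curve $p:=u-c\circ u-e$, which lies in $S$. Almost everywhere, $-\dot u(t)$ is a Fréchet normal to $S$ at $p(t)$. Taking right and left derivatives of $p$ gives $\langle\dot u,\dot p\rangle=0$. Hence

$$
\|\dot u\|^2=\Big\langle\dot u,\frac{d}{dt}(c\circ u)\Big\rangle\le L\|\dot u\|^2,
$$

so $u=0$ on $[0,1[$. Now (5.2) is (2.2) at $t=1$. ∎

**Proposition 5.2.** *Let $r>0$, $0<L<1$ and $(1-L)r<\delta<r$. There is a problem of the form (5.1) in $\mathbb R^2$, whose values are circles of radius $r$ and whose only atom has mass $\delta$, that has no solution. Hence the bound $(1-L)r$ is optimal for $r$-prox-regular sets.*

*Proof.* Let $S$ be the circle of radius $r$ centered at $0$, which is $r$-prox-regular. Let $J$ be the rotation by $\pi/2$ and $e_1$ a unit vector. Put $a:=r-\delta\in\,]0,Lr[$. Choose $r'\in\,]a/L,r[$, and then $\sigma>0$ with

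$$
a/r'+\sigma\le L,\qquad(1+\sigma)r'<r.
$$

Define

$$
c(x):=a\max\{0,1-\|x\|/r'\}\,e_1+\sigma Jx,\qquad e:=\delta e_1.
$$

Then $c$ is $L$-Lipschitz and $-c(0)-e=-re_1\in S$.

Condition (5.2) requires that $\|x-c(x)\|=r$ and that $x$ be collinear with $x-c(x)$. If $\|x\|<r'$, then, since $a<r'$,

$$
\|x-c(x)\|\le\|x\|+a(1-\|x\|/r')+\sigma r'\le(1+\sigma)r'<r.
$$

If $\|x\|\ge r'$, then $x-c(x)=x-\sigma Jx$ is not collinear with $x$. So (5.2) has no solution. ∎

**Proposition 5.3.** *Let $\Sigma$ be a compact connected smooth manifold without boundary, and let $0<L<1$. The following assertions are equivalent.*

(a) *$\chi(\Sigma)\ne0$.*

(b) *The problem $(\mathcal{SP})$ has a solution for all data that satisfy (i)–(v) with the constant $L$ and for which the values of $C$ are homeomorphic to $\Sigma$.*

*Proof.* Under (a), condition (A2) holds at every atom, so (b) follows from Theorem 4.1.

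Suppose that $\chi(\Sigma)=0$. Embed $\Sigma$ as a smooth submanifold $S$ of the unit sphere of some $\mathbb R^d$. The set $S$ is prox-regular. By Hopf's theorem [24, §39], it carries a nowhere vanishing smooth tangent field $V$. Extend $V$ to a smooth field on $\mathbb R^d$ with compact support, and put $c:=\sigma V$.

For small $\sigma>0$, the mapping $c$ is $L$-Lipschitz, and $\langle V(x),V(p)\rangle>0$ whenever $p\in S$ and $\|x-p\|\le\sigma\sup\|V\|$. Choose $e$ with $-c(0)-e\in S$.

If $x$ satisfied (5.2), then $p:=x-\sigma V(x)$ would belong to $S$, and $x$ would be orthogonal to the tangent vector $V(p)$. But $\langle p,V(p)\rangle=0$, because $S$ lies in the unit sphere. Thus

$$
\langle x,V(p)\rangle=\sigma\langle V(x),V(p)\rangle>0,
$$

a contradiction. By Lemma 5.1, (b) fails. ∎

**Example 5.4.** Let $S:=\{p\in\mathbb R^d:\|p\|\ge r\}$ be the exterior of a spherical obstacle, so that $\chi(S)=1+(-1)^{d-1}$.

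If $d$ is odd, (A2) allows translates of $S$ to make jumps of any size. If $d$ is even, take $0<L<1$, a linear isometry $J$ with $Jx\perp x$, $c:=LJ$ and $\|e\|=r$. The point $x=0$ does not satisfy (5.2), because $0\notin S$. No $x\ne0$ satisfies it either, because $x$ is not collinear with $x-LJx$. So the problem (5.1) has no solution.

## 6. Reduction of the second order sweeping process to the first order one

When the moving set depends on time and position only, the jumps need no restriction.

**Theorem 6.1.** *Let $K:I\times\mathcal H\rightrightarrows\mathcal H$ and $F:I\times\mathcal H^2\rightrightarrows\mathcal H$, and let $u_0\in K(T_0,q_0)$. Let $\mu$ be a finite positive Borel measure on $I$ with $\mu(\{T_0\})=0$. Assume that:*

(i) *the sets $K(t,y)$ are nonempty, ball-compact and equi-uniformly subsmooth;*

(ii) *there is $L'\ge0$ such that $\operatorname{haus}(K(t,y),K(t,y'))\le L'\|y-y'\|$ for all $t,y,y'$;*

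(iii) *$d(p,K(t,y))\le\mu(]s,t])+\|p\|\,\mu_c(]s,t])$ for all $s\le t$, all $y$ and all $p\in K(s,y)$;*

(iv) *$F$ satisfies assumption (v) of Theorem 4.1, with $Q=\mathcal H$.*

*Then there is a right continuous mapping $u:I\to\mathcal H$ of bounded variation such that, with $q(t):=q_0+\int_{T_0}^tu\,d\lambda$,*

$$
-du\in N\big(K(t,q(t));u(t)\big)+F(t,u(t),q(t)),\qquad u(t)\in K(t,q(t)),\qquad u(T_0)=u_0.
$$

*The differential inclusion is understood as in Definition 2.6(c), and the constraint holds for every $t\in I$.*

*Proof.* We use the reduction of [21, 25, 19]. Apply Theorem 4.1 with

$$
Q:=\mathcal H,\qquad C(t,x,y):=K(t,y),\qquad G:=F,\qquad f(t,x,y):=-x,
$$

after replacing $\alpha$ by $1+\alpha$. Here $L=0$, and (A3) holds at every atom. Since $N(\mathcal H;\cdot)=\{0\}$, Definition 2.6(b) reads $\dot q=u$ almost everywhere. ∎
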